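# A translation proof for the posterior of the prior near-ignorance Gaussian Process model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posterior inference in Mangili's imprecise Gaussian Process (GP) model rests on one theorem. If the coefficients of the basis functions have the improper prior $p(\boldsymbol w)\propto\exp(\boldsymbol\ell^T\boldsymbol w)$, then the regression function is a posteriori a GP with explicit mean and covariance. The original proof integrates out the coefficients and applies the Woodbury formula twice. The shorter standard argument solves two Gaussian updating problems and then combines their solutions.

This paper obtains the theorem from a single change of variable: a translation of the unknowns that leaves the observations unchanged. No Gaussian conditioning formula, posterior of the coefficients or matrix inversion identity is used, and no integral is evaluated. The proof gives the full statement, covers degenerate kernels, and also applies when the covariance matrix of the observations is singular.

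*Keywords:* Gaussian Process, prior near-ignorance, improper prior, translation invariance, universal kriging.

## 1. Introduction

In Gaussian Process (GP) regression, an unknown prior mean is often written as a combination $\mathbf h(x)\boldsymbol w$ of known basis functions, with a flat prior on $\boldsymbol w$ [1], [2, Sec. 2.7]. Building on the near-ignorance priors of [3], Mangili [4] replaces the flat prior with a set of priors $p(\boldsymbol w)\propto\exp(\boldsymbol\ell^T\boldsymbol w)$ and obtains an Imprecise GP (IGP). The main theorem of that work, [4, Proposition 2], gives the posterior under each of these priors. The posterior bounds, credible regions and hypothesis test of the IGP are all derived from it.

The proof in [4] is not the shortest available. The simplest earlier argument known to us is the usual one of Bayesian kriging; see [5] for the flat prior, and [6, Sec. 3.3] for a recent account with Gaussian priors. It adapts at once to $\boldsymbol\ell\neq0$, and we take it as the term of comparison. It has three parts:

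1. find the law of the regression function given the data and $\boldsymbol w$, by the Gaussian conditioning theorem;
2. find the law of $\boldsymbol w$ given the data, by completing a square;
3. show that the mixture of the first law over the second is Gaussian, and compute its moments by the laws of total expectation and total covariance.

For the flat prior one can also take a limit of Gaussian priors [2, Sec. 2.7], or split the data along the range of the design matrix and its orthogonal complement [7, Sec. 2]. Both routes again rely on Gaussian conditioning.

In this work, the three parts are replaced by one identity. The data confine the unknowns to an affine space, and translating that space along itself does not change the integral of the prior over it. Written out, this fact is the posterior moment generating function.

The tools are classical. The effect of a translation on a Gaussian density is the elementary case of the Cameron–Martin formula [8]. The direction of our translation comes from the equations of best linear unbiased prediction, or universal kriging [9, 10], reviewed in [11]. Subtracting a linear predictor and studying the residual is the idea behind Matheron's conditioning rule [12]. The invariance of the flat prior is exploited in [7], and improper Gaussian densities are restricted to affine spaces in [13]. We claim only the combination of these ideas into a direct proof, which we have not seen elsewhere. No result of these works is needed in the proof.

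## 2. Gaussian Process with explicit basis functions

Let the observations $\mathbf y=[y_1,\dots,y_n]^T$ follow the model

$$
y_i=g(x_i)+v_i,\qquad g(x)=f(x)+\mathbf h(x)\boldsymbol w, \tag{1}
$$

where $\mathbf h(x)=[h_1(x),\dots,h_p(x)]$, and where $f\sim GP(0,k_{\boldsymbol\theta})$, $\mathbf v\sim\mathcal N(0,\sigma_v^2\mathbf I)$ and $\boldsymbol w$ are a priori independent. The kernel need only be positive semidefinite. Covariates and hyperparameters are fixed and omitted from the conditioning. Following [4], we write

$$
K_v=[k_{\boldsymbol\theta}(x_i,x_j)]_{ij}+\sigma_v^2\mathbf I,\qquad 
\mathbf k(x)=[k_{\boldsymbol\theta}(x,x_1),\dots,k_{\boldsymbol\theta}(x,x_n)]^T,\qquad 
H=[h_j(x_i)]_{ij}.
$$

As in [4], $K_v$ is invertible, which is automatic if $\sigma_v>0$. This assumption is relaxed in Section 2.2. We abbreviate

$$
D=H^TK_v^{-1}H,\qquad \boldsymbol\rho(x)=\mathbf h(x)^T-H^TK_v^{-1}\mathbf k(x).
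$$

The matrix $D$ is positive definite when $\operatorname{rank}(H)=p$.

Two facts about Gaussian vectors will be used. A centered Gaussian vector is distributed as a linear image of a standard one. A random vector with moment generating function $\exp(\mathbf t^T\mathbf m+\frac12\mathbf t^TC\mathbf t)$ has law $\mathcal N(\mathbf m,C)$.

### 2.1. Posterior under an exponential improper prior

**Proposition 1** ([4, Proposition 2]). *Consider model (1) with $n\ge p$, $\operatorname{rank}(H)=p$ and $p(\boldsymbol w)\propto\exp(\boldsymbol\ell^T\boldsymbol w)$. For every $\boldsymbol\ell\in\mathbb R^p$ and $\mathbf y\in\mathbb R^n$, the posterior is proper and $g\,|\,\mathbf y\sim GP(\hat\mu_g,\hat k_g)$, where*

$$
\begin{aligned}
\hat\mu_g(x)&=\mathbf k(x)^TK_v^{-1}\mathbf y+\boldsymbol\rho(x)^TD^{-1}(H^TK_v^{-1}\mathbf y+\boldsymbol\ell),\\
\hat k_g(x,x')&=k_{\boldsymbol\theta}(x,x')-\mathbf k(x)^TK_v^{-1}\mathbf k(x')+\boldsymbol\rho(x)^TD^{-1}\boldsymbol\rho(x').
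\end{aligned}\tag{2}
$$

*Proof.* Let $x,x'$ range over any finite set of test covariates. Using one standard Gaussian vector $\mathbf z$, write $f(x)=\mathbf a(x)^T\mathbf z$ and $[f(x_i)+v_i]_{i}=M\mathbf z$, so that

$$
MM^T=K_v,\qquad M\mathbf a(x)=\mathbf k(x),\qquad \mathbf a(x)^T\mathbf a(x')=k_{\boldsymbol\theta}(x,x').
$$

By Bayes' rule,¹ the posterior density of $(\mathbf z,\boldsymbol w)$ is proportional to

$$
\pi(\mathbf z,\boldsymbol w)=e^{-\frac12\|\mathbf z\|^2+\boldsymbol\ell^T\boldsymbol w}
\quad\text{on the affine space}\quad 
S=\{(\mathbf z,\boldsymbol w):M\mathbf z+H\boldsymbol w=\mathbf y\}.
$$

Since $\operatorname{rank}(H)=p$, on $S$ the vector $\boldsymbol w$ is an affine function of $\mathbf z$. Hence $0<\int_S\pi<\infty$.

*The translation.* If $M\mathbf d+H\mathbf u=0$, translation by $(\mathbf d,\mathbf u)$ preserves $S$ and its Lebesgue measure. Therefore

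$$
\int_S\pi(\mathbf z,\boldsymbol w)=\int_S\pi(\mathbf z-\mathbf d,\boldsymbol w-\mathbf u)
=e^{-\mathbf u^T\boldsymbol\ell-\frac12\|\mathbf d\|^2}\int_S e^{\mathbf d^T\mathbf z}\,\pi(\mathbf z,\boldsymbol w),
$$

that is,

$$
E\big[e^{\mathbf d^T\mathbf z}\,\big|\,\mathbf y\big]=e^{\mathbf u^T\boldsymbol\ell+\frac12\|\mathbf d\|^2}. \tag{3}
$$

Such pairs $(\mathbf d,\mathbf u)$ form a linear space, so (3) applies to all their linear combinations. Thus the variables $\mathbf d^T\mathbf z$ are a posteriori jointly Gaussian, with means $\mathbf u^T\boldsymbol\ell$ and covariances $\mathbf d^T\mathbf d'$.

*The choice of direction.* Up to a constant, $g(x)$ is one of these variables. Indeed, $\mathbf u=D^{-1}\boldsymbol\rho(x)$ and $\boldsymbol\lambda=K_v^{-1}(\mathbf k(x)+H\mathbf u)$ satisfy

$$
K_v\boldsymbol\lambda-H\mathbf u=\mathbf k(x),\qquad H^T\boldsymbol\lambda=\mathbf h(x)^T. \tag{4}
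$$

Put $\mathbf d=\mathbf a(x)-M^T\boldsymbol\lambda$. The first equation says that $M\mathbf d+H\mathbf u=0$. The second gives $g(x)=\boldsymbol\lambda^T\mathbf y+\mathbf d^T\mathbf z$ on $S$. So $g$ is a posteriori a GP and, with primes marking the vectors associated with $x'$,

$$
\begin{aligned}
\hat\mu_g(x)&=\boldsymbol\lambda^T\mathbf y+\mathbf u^T\boldsymbol\ell,\\
\hat k_g(x,x')&=\mathbf d^T\mathbf d'=\mathbf a(x)^T\mathbf d'+\boldsymbol\lambda^TH\mathbf u'
=k_{\boldsymbol\theta}(x,x')-\mathbf k(x)^T\boldsymbol\lambda'+\mathbf h(x)\mathbf u'.
\end{aligned}\tag{5}
$$

Inserting the definitions of $\boldsymbol\lambda,\boldsymbol\lambda'$ and then of $\mathbf u,\mathbf u'$ gives (2). □

> ¹ The map $(\mathbf z,\boldsymbol w)\mapsto M\mathbf z+H\boldsymbol w$ is linear and onto, so $\mathbf y$ can be completed to linear coordinates $(\mathbf y,\mathbf s)$. The Jacobian is constant, so the joint density of $(\mathbf y,\mathbf s)$ is proportional to $\pi$. Bayes' rule fixes $\mathbf y$ and normalizes in $\mathbf s$. When $K_v$ is invertible one can take $\mathbf s=(\mathbf z_0,\boldsymbol w)$, with $\mathbf z_0$ the orthogonal projection of $\mathbf z$ on $\ker M$. Integrating first in $\mathbf z_0$ then shows that this is the posterior $\propto\int P(\,\cdot\,|\mathbf y,\boldsymbol w)\,p(\mathbf y|\boldsymbol w)\,e^{\boldsymbol\ell^T\boldsymbol w}d\boldsymbol w$ considered in [4].

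In [3, 4] the improper prior stands for a limit of proper priors, obtained by truncating $\exp(\boldsymbol\ell^T\boldsymbol w)$ to sets $\mathcal W_{\mathbf r}$ that increase to $\mathbb R^p$. Proposition 1 holds under this reading too. Truncation multiplies $\pi$ by the indicator of $\{\boldsymbol w\in\mathcal W_{\mathbf r}\}$. By dominated convergence on $S$, the posteriors at the test covariates converge to the Gaussian law given by (2), in total variation and in all moments.

Notice that the first two parts of the standard argument are not hidden in the proof. The only quadratic computation behind (3) is the expansion of $\|\mathbf z-\mathbf d\|^2$. Deleting $\boldsymbol w$, $H$ and $\mathbf u$ throughout leaves a proof of the ordinary GP conditioning formula, with the same steps. The whole theorem is thus obtained by the steps needed for the special case from which the standard argument starts.

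Notice also that no covariance matrix of test values is inverted, whereas the proof in [4] inverts one. Repeated test covariates are therefore covered, and so is the case $k_{\boldsymbol\theta}=0$ used in [4, Sec. 2.1.2].

### 2.2. Singular covariance of the observations

If $K_v$ is singular, the observations have no density given $\boldsymbol w$, and the standard argument does not apply as it stands. The translation argument needs no change.

**Proposition 2.** *Let $K_v$ be possibly singular, with $\operatorname{rank}(H)=p$ and $\operatorname{rank}[K_v\ \ H]=n$. Then (4) has a unique solution for each $x$. Under $p(\boldsymbol w)\propto\exp(\boldsymbol\ell^T\boldsymbol w)$, the posterior of $g$ is the GP with mean and covariance (5).*

*Proof.* Suppose $K_v\boldsymbol\lambda=H\mathbf u$ and $H^T\boldsymbol\lambda=0$. Then $\boldsymbol\lambda^TK_v\boldsymbol\lambda=0$, so $K_v\boldsymbol\lambda=0$ and $\boldsymbol\lambda$ is orthogonal to every column of $[K_v\ \ H]$. The rank conditions give $\boldsymbol\lambda=0$ and then $\mathbf u=0$. Hence the square system (4) is nonsingular.

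Since $M$ and $K_v=MM^T$ have the same range, the map $(\mathbf z,\boldsymbol w)\mapsto M\mathbf z+H\boldsymbol w$ is onto. The derivation of (5) used the invertibility of $K_v$ only for this surjectivity and to solve (4). □

**Example 1.** *Take $k_{\boldsymbol\theta}(x,x')=\min(x,x')$ on $[0,\infty)$, the single basis function $h(x)=1$, and one observation at $x_1$. From (4), $\lambda=1$ and $u=\sigma_v^2+x_1-\min(x,x_1)$. Then (5) gives*

$$
g(x)\,|\,y_1\sim\mathcal N\big(y_1+\ell u,\ \sigma_v^2+|x-x_1|\big).
$$

*This includes the case $x_1=\sigma_v=0$, in which $K_v=0$ and (2) is undefined.*

## 3. The imprecise GP model

The IGP of [4, Definition 3] lets $\boldsymbol\ell$ vary in a compact convex set $\mathbb L\subset\mathbb R^p$ having the origin in its interior. Its posterior bounds [4, Propositions 5 and 6] can be read from (5). Let $\boldsymbol\lambda(x),\mathbf u(x)$ denote the solution of (4).

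**Proposition 3.** *Under the assumptions of Proposition 1 or 2, the lower and upper posterior expectations of $g(x)$ are finite and equal to*

$$
\underline\mu_g(x)=\boldsymbol\lambda(x)^T\mathbf y+\min_{\boldsymbol\ell\in\mathbb L}\mathbf u(x)^T\boldsymbol\ell,\qquad
\overline\mu_g(x)=\boldsymbol\lambda(x)^T\mathbf y+\max_{\boldsymbol\ell\in\mathbb L}\mathbf u(x)^T\boldsymbol\ell .
$$

*They reduce to $\boldsymbol\lambda(x)^T\mathbf y\mp c\|\mathbf u(x)\|_1$ for $\mathbb L=\{\|\boldsymbol\ell\|_\infty\le c\}$, and to $\boldsymbol\lambda(x)^T\mathbf y\mp c\|\mathbf u(x)\|_\infty$ for $\mathbb L=\{\|\boldsymbol\ell\|_1\le c\}$.*

*Proof.* System (4) does not involve $\boldsymbol\ell$. The mean in (5) is therefore affine in $\boldsymbol\ell$ and attains its extremes on the compact set $\mathbb L$. The two special cases follow from the duality of $\|\cdot\|_1$ and $\|\cdot\|_\infty$. □

Equations (4) are the universal kriging equations [10], [11, Sec. 2.3]. They are the stationarity conditions for minimizing $\frac12\boldsymbol\lambda^TK_v\boldsymbol\lambda-\boldsymbol\lambda^T\mathbf k(x)$ under the unbiasedness constraint $H^T\boldsymbol\lambda=\mathbf h(x)^T$, with Lagrange multiplier $\mathbf u(x)$. For the two sets above, the IGP interval is thus centered at the kriging predictor, and its width is $2c$ times a norm of the kriging multiplier. In particular, the width does not depend on $\mathbf y$.

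## 4. Conclusions

We have given a direct proof of the theorem underlying posterior inference in the IGP model. Its main features are the following.

- One translation identity, (3), yields Gaussianity, mean and covariance together. It replaces Gaussian conditioning, the updating of the coefficients and the mixing of the two.
- The statement of [4] is obtained for all $\boldsymbol\ell$ and $\mathbf y$, whether the prior is read as an improper density or as a limit of truncated priors.
- The same argument covers semidefinite kernels and, under a rank condition, singular $K_v$.

The properties of the IGP that concern the prior alone [4, Proposition 4] derive from [3] and have not been revisited. The proof does connect the two sides of the model. Exponential priors suit near-ignorance because a translation changes them only by a constant factor, and the same property determines their posterior.

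## References

[1] A. O'Hagan, Curve fitting and optimal design for prediction, Journal of the Royal Statistical Society, Series B 40 (1) (1978) 1–42.

[2] C. E. Rasmussen, C. K. I. Williams, Gaussian Processes for Machine Learning, MIT Press, 2006.

[3] A. Benavoli, M. Zaffalon, Prior near ignorance for inferences in the k-parameter exponential family, Statistics 49 (5) (2015) 1104–1140.

[4] F. Mangili, A prior near-ignorance Gaussian process model for nonparametric regression, International Journal of Approximate Reasoning 78 (2016) 153–171.

[5] M. S. Handcock, M. L. Stein, A Bayesian analysis of kriging, Technometrics 35 (4) (1993) 403–410.

[6] M. Guo, Sanity in Gaussianity: Theoretical minimum for Gaussian process modeling, arXiv:2612.14140 (2026).

[7] J. Muré, A comprehensive Bayesian treatment of the Universal Kriging model with Matérn correlation kernels, arXiv:1801.01007 (2018).

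[8] R. H. Cameron, W. T. Martin, Transformations of Wiener integrals under translations, Annals of Mathematics 45 (2) (1944) 386–396.

[9] A. S. Goldberger, Best linear unbiased prediction in the generalized linear regression model, Journal of the American Statistical Association 57 (1962) 369–375.

[10] G. Matheron, Le krigeage universel, Cahiers du Centre de Morphologie Mathématique 1, École des Mines de Paris, 1969.

[11] M. Marinescu, Explaining and connecting Kriging with Gaussian process regression, arXiv:2408.02331 (2024).

[12] J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, M. P. Deisenroth, Pathwise conditioning of Gaussian processes, Journal of Machine Learning Research 22 (2021), arXiv:2011.04026.

[13] D. Bolin, J. Wallin, Efficient methods for Gaussian Markov random fields under sparse linear constraints, arXiv:2106.01712 (2021).
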